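# Scheduling versus Coding in Interference Channels with Any Number of Message Passing Rounds

Claude

*Autonomous unpublished manuscript*

*Abstract*—After $d.5$ rounds of message passing, a transmitter knows the channels within $2d$ hops. For a known topology, we ask what fraction $\alpha$ of the centralized sum-capacity can then be guaranteed in every channel state. We compare $\alpha$ with a graph parameter $\sigma(d)$, the fraction guaranteed by time-sharing among isolated clusters whose members know each other's channels. For the class of all discrete memoryless channels in which an idle transmitter is harmless, we prove $\alpha=\sigma(d)$ for every topology and every $d$. For Gaussian channels with at least two antennas per node, reciprocal connectivity of maximum degree $\Delta$, and fast fading of bounded density known only to the receivers, we prove $c\Delta^{-5}(1-\sigma(2d+2))\le 1-\alpha\le 1-\sigma(d)$. A bounded-degree family of such networks therefore approaches sum-capacity in a number of rounds independent of its size if and only if it is weighted hyperfinite. In contrast, for static linear deterministic channels without internal conflicts, coding achieves $\alpha\ge 1-O(\sqrt\Delta/d)$. This holds even on expanders, where $\sigma(d)$ stays away from one.

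## I. INTRODUCTION

A transmitter in a large wireless network learns the channels around it by exchanging messages with its neighbours. It has to commit to a rate and a codebook long before it has learned the whole network. The basic question is how many rounds are needed before such local decisions are nearly as good as centralized ones, and which property of the topology governs this number.

Aggarwal, Liu and Sabharwal [2] introduced the message passing model. Aggarwal, Avestimehr and Sabharwal [1] showed that 1.5 rounds achieve the sum-capacity of a linear deterministic network for all gains exactly when each component is one-to-many or fully connected. They asked for the graph-theoretic condition with more rounds. In [3] they introduced the normalized sum-capacity, which measures the loss when exact optimality fails, and proposed scheduling subnetworks that can operate optimally on their own. They showed that scheduling is optimal for several families of topologies with one or two hops of knowledge, and that coding sometimes does better. Distributed schedules were developed in [4]. These works do not provide a converse that matches scheduling on a general topology with a general number of rounds.

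This paper gives such converses for two classes of channels, and shows that none is possible for a third.

1. For general discrete memoryless channels with a harmless idle symbol, scheduling is exactly optimal on every topology and for every number of rounds (Theorem 1).
2. For multi-antenna Gaussian channels with fast fading and reciprocal connectivity of bounded degree, scheduling matches the loss of any code up to a constant factor, using about twice as many rounds (Theorem 2). This yields an exact graph-theoretic condition for approaching sum-capacity in a bounded number of rounds (Corollary 1).
3. For the linear deterministic channels of [1], on every bounded-degree topology without internal conflicts, coding has loss $O(1/d)$ regardless of network size, and this order is tight (Theorem 3).

The worst channels in Theorem 1 are nonlinear and have large alphabets. Theorem 2 shows that the same obstruction occurs in linear channels with two antennas. Its key step is an inverse theorem: any two codes whose interference aligns under fast fading must single out a common beam direction in most time slots. Transmitters can agree on such a direction only if they all see a common part of the network. A good code thus contains a good schedule.

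The closest result in spirit is due to Hutchcroft, Rospuskova and Tamuz [5], with further bounds in [6]. They show that agents who communicate locally can coordinate their actions only on amenable graphs. Here the strategies are arbitrary codes, and the action on which they coordinate has to be extracted from their rates. The graph notions that we use come from [7]–[9], and their connection with constraint satisfaction appears in [8]. Other tools are credited where they are used.

Section II describes the model. Section III presents the results, and Section IV concludes. The appendices prove three lemmas.

## II. PROBLEM FORMULATION

There are $K$ users, each with a transmitter $\mathsf T_j$ and a receiver $\mathsf D_j$. A *topology* is a bipartite graph on these nodes that contains all direct links. We write $k\to j$ if there is a cross link from $\mathsf T_k$ to $\mathsf D_j$, and call $k$ an interferer of $j$. The *conflict graph* $\Gamma$ joins $k$ and $j$ if $k\to j$ or $j\to k$. Its degrees are at most $\Delta\ge1$. The topology is *reciprocal* if $k\to j$ implies $j\to k$. This concerns only which links exist, not their gains.

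The *state* of $\mathsf D_j$ is the channel from $\mathsf T_j$ and the interferers of $j$ to $\mathsf D_j$. The states of different receivers can be chosen freely. We consider three classes.

**(G) General channels.** The alphabets are arbitrary finite sets known to all nodes, and a state is a memoryless transition law. Each transmitter has an idle symbol that is *harmless*: if $k\to j$, the output of $\mathsf D_j$ under $X_k=x$ can be simulated from $x$ and its output when $\mathsf T_k$ is idle.

**(F) Gaussian fading channels.** Each node has $M\ge2$ antennas, and
$$Y_j[t]=\sum_k \xi_{kj}[t]\,H_{kj}X_k[t]+Z_j[t].$$
The state consists of arbitrary matrices $H_{kj}\in\mathbb C^{M\times M}$ on the existing links. The noise is standard complex Gaussian, and each input has average power at most one. The scalars $\xi_{kj}[t]$ are i.i.d. over links and time, with a bounded density supported in $\frac12\le|\xi|\le2$. They are known to $\mathsf D_j$ and to no transmitter, even in the centralized benchmark. This bounded-density assumption follows [11]. It allows the fading to be concentrated arbitrarily close to $1$.

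**(L) Linear deterministic channels** [10]. The state consists of arbitrary integers $n_{kj}\ge0$ on the existing links. Over $\mathbb F_2$,
$$Y_j[t]=\sum_k\mathbf S^{q-n_{kj}}X_k[t],$$
where $\mathbf S$ is the down-shift matrix and $q=\max n_{kj}$.

After $d.5$ rounds, $d\ge1$, transmitter $\mathsf T_i$ knows the links within $2d$ hops. Equivalently, it knows the states of the receivers in
$$\mathcal N_i(d)=\{j:\ \mathsf D_j\text{ is at distance at most }2d-1\text{ from }\mathsf T_i\}.$$
This set lies in the ball of radius $2d-1$ around $i$ in $\Gamma$, and equals that ball if the topology is reciprocal. A receiver knows everything that its adjacent transmitters know. As in [3], all nodes know the topology.

Messages are independent and uniform, and there is no feedback. A *strategy* assigns a rate $R_i$ and a sequence of codes to each view of $\mathsf T_i$, so that all error probabilities vanish in every network state.

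**Definition 1** ([3]). *The normalized sum-capacity is the supremum of the $\alpha$ for which some strategy satisfies*
$$\sum_iR_i\ge\alpha\, C_{sum}-\tau$$
*in every state. Here $C_{sum}$ is the sum-capacity when all states are known, and $\tau$ does not depend on the states or the alphabets. For the three classes we denote it by $\alpha_G(d)$, $\alpha_F(d)$ and $\alpha_L(d)$.*

Universal optimality in [1] is the case $\alpha=1$, $\tau=0$. Logarithms are to base two.

## III. NORMALIZED SUM-CAPACITY WITH $d.5$ ROUNDS OF MESSAGE PASSING

We first define the graph parameter. It is the value of the scheduling scheme of [3] when each scheduled component has full knowledge of itself.

**Definition 2.** *A set $S$ of users is $d$-schedulable if every connected component $C$ of $\Gamma[S]$ satisfies $C\subseteq\mathcal N_i(d)$ for all $i\in C$. Let $\sigma(d)$ be the maximum of $\min_j\Pr(j\in S)$ over all random $d$-schedulable sets $S$.*

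For positive weights $w_j$, write $w(S)=\sum_{j\in S}w_j$ and $W=\sum_jw_j$. By the minimax theorem,
$$\sigma(d)=\inf_{w>0}\ \max_{S\ d\text{-schedulable}}\frac{w(S)}W. \tag{1}$$

### A. General channels

**Theorem 1.** *For every topology and every $d\ge1$, $\alpha_G(d)=\sigma(d)$. In particular, $\alpha_G(d)=1$ if and only if every transmitter knows its whole connected component.*

*Proof:* We begin with the converse. Fix positive integer weights $w_j$ and integers $L,m$. Transmitter $j$ is either idle or sends a *label* in $\{1,\dots,L\}$ together with $mw_j$ bits. The state of $\mathsf D_j$ is a set $A_j$ of labels. User $j$ *succeeds* in a slot if it sends a label in $A_j$ and each of its interferers is idle or sends the same label. In that case $Y_j=X_j$, and otherwise $Y_j$ is an erasure. The idle symbol is harmless, because an unerased output displays its label.

Put each label in each $A_j$ independently with probability $p$. For large $L$, with probability at least $1-p$ some label lies in all the $A_j$. Then $C_{sum}\ge mW$, so a strategy achieving $\alpha$ has
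$$\mathbb E\sum_jR_j\ge\alpha(1-p)mW-\tau .$$

If $k\notin\mathcal N_i(d)$, then $X_i[t]$ is independent of $A_k$. Hence, except with probability $K^2p$, no transmitter uses in slot $t$ a label belonging to a set that it does not know. Let $S_t$ be the set of successful users. All users in a component of $\Gamma[S_t]$ send the same label, and this label lies in all their sets. Outside the exceptional event, $S_t$ is therefore $d$-schedulable.

In each state, $H(Y_j[t])\le1+\log L+mw_j\Pr(j\in S_t)$. There are finitely many states, so Fano's inequality gives
$$\mathbb E\sum_jR_j\le K(1+\log L)+m\Big(\max_Sw(S)+K^2pW\Big).$$
Let $m\to\infty$ and then $p\to0$. By (1), $\alpha\le\sigma(d)$.

For achievability, time-share according to an optimal distribution of $S$. Users outside $S$ are idle. The components of $\Gamma[S]$ are then isolated, and each knows its own states, so each can operate within one bit of its sum-capacity. Let $(R_j^*)$ attain $C_{sum}$. The sum-capacity of a component $C$ is at least $\sum_{j\in C}R_j^*$, since its receivers can simulate the missing interference. The total rate is at least
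$$\sum_j\Pr(j\in S)R_j^*-K\ge\sigma(d)C_{sum}-K .$$
This achievability argument applies to all three classes. ∎

### B. Gaussian fading channels

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every reciprocal topology of maximum degree at most $\Delta$, every $d\ge1$, and every $M\ge2$ and fading law allowed in* (F),
$$c\,\Delta^{-5}\big(1-\sigma(2d+2)\big)\ \le\ 1-\alpha_F(d)\ \le\ 1-\sigma(d).$$

We need some notation. Let $n$ be the block length. For $0<\delta\le1$, let $[U]_\delta$ round the real and imaginary parts of each coordinate of $U$ to the nearest multiple of $\delta$. Put
$$H_\delta(U)=H([U]_\delta),\qquad B(\delta)=2\log(1/\delta).$$
We use three standard facts about vectors with at most $2n$ coordinates.

- (E1) If a coordinate is known to within $O(\varepsilon)$, where $\varepsilon\ge\delta$, then its $\delta$-rounding can be described with $B(\delta)-B(\varepsilon)+O(1)$ bits.
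- (E2) If $\mathbb E\|U\|^2=O(n)$, then $H_1(U)=O(n)$.
- (E3) For independent standard Gaussian $Z$, $h(U/\delta+Z)=H_\delta(U)+O(n)$.

The first is counting and the second is the maximum entropy bound. The third holds because $U/\delta+Z$ differs from $[U]_\delta/\delta$ by a vector of mean square $O(n)$.

Call $U\in\mathbb C^n$ *$\eta$-full at $\delta$* if $H_\delta(U)\ge nB(\delta)-\eta$. By (E1), it is then $(\eta+O(n))$-full at every coarser resolution.

The $O(n)$ terms may depend on $\Delta$ and the fading law. Fix $C_0$ so that $C_0n$ dominates all of them. We always assume $\eta\ge C_0n$, and $A\lesssim\eta$ means $A\le C\eta$ with $C$ absolute. Sequences are multiplied slot by slot.

The following two lemmas are proved in Appendix A. The first says that aligned codes have a common sequence of slopes. The second says that this sequence is essentially unique.

**Lemma 1.** *Let $X=(U,V)$ and $X'=(U',V')$ take values in $\mathbb C^n\times\mathbb C^n$ and have mean square at most $n$. Let $\xi,\xi'$ be fading sequences, with $X,X',\xi,\xi'$ independent. Suppose that $U,V,U',V'$ are $\eta$-full at $\delta$ and*
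$$H_\delta(\xi X+\xi'X'\mid\xi,\xi')\le nB(\delta)+\eta.$$
*Then some deterministic $s\in(\mathbb C\setminus\{0\})^n$ satisfies*
$$H_{\sqrt\delta}(V-sU)+H_{\sqrt\delta}(V'-sU')\lesssim\eta .$$

**Lemma 2.** *Let $(U,V)$ have mean square at most $n$, with $U$ and $V$ both $\eta$-full at $\varepsilon<1$. Suppose that deterministic $r,s$ satisfy $H_\varepsilon(V-sU)\le\eta$ and $H_\varepsilon(V-rU)\le\eta$. Then $|s_t|\ge\varepsilon^{1/3}$ and $|s_t-r_t|\le\varepsilon^{2/3}$ in all but $\lesssim\eta/B(\varepsilon)$ slots.*

*Proof of Theorem 2:* The right inequality was proved with Theorem 1. For the left inequality, fix a strategy achieving $\alpha$.

*Step 1: the states.* Given positive weights $u_j$, put
$$w_j=\sum_ku_k(2\Delta)^{-\mathrm{dist}_\Gamma(j,k)}.$$
Then $w\ge u$ and $W\le2\sum_ku_k$, and the weights of neighbours differ by a factor of at most $2\Delta$. For large $P$, define
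$$\delta_j=P^{-w_j/(4\Delta)},\qquad\varepsilon_a=P^{-w_a/(16\Delta^2)}.$$
For $a\to j$ these satisfy
$$P^{-w_a/2}\le\delta_j,\qquad\sqrt{\delta_j}\le\varepsilon_a,\qquad B(\varepsilon_a)\ge\frac{w_j\log P}{16\Delta^3}. \tag{2}$$

Fix an integer $Q\ge2$, and let $\omega=e^{2\pi\mathrm i/Q}$. For $\theta\in\mathbb Z_Q^K$, consider the state
$$H_{jj}=\mathrm{diag}(P^{w_j/2},0),\qquad H_{aj}=\delta_j^{-1}\mathrm{diag}(1,\omega^{\theta_a-\theta_j})\quad(a\to j),$$
padded with zeros if $M>2$.

If $\theta$ is known, user $a$ can send $(x_a,\omega^{-\theta_a}x_a)$. Receiver $j$ cancels all interference by forming $Y_j^{(1)}-\omega^{\theta_j}Y_j^{(2)}$. Hence $C_{sum}\ge W\log P-4K$.

Let $X_j=(U_j,V_j)$ be the input of the given strategy on the first two antennas, and let $\xi$ denote all the fading. Define
$$\eta_j=nw_j\log P-I(X_j;Y_j\mid\xi)+2C_0n .$$
By Fano's inequality, for large $n$ and all $\theta$,
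$$\sum_j\eta_j\le n\big[(1-\alpha)W\log P+C_1\big], \tag{3}$$
where $C_1$ does not depend on $P$ or $n$.

*Step 2: high rates force alignment.* Give the interference to $\mathsf D_j$ and apply (E3). This yields
$$I(X_j;Y_j\mid\xi)\le H_{P^{-w_j/2}}(U_j)+O(n).$$
Thus $\eta_j\ge C_0n$, and $U_j$ is $C\eta_j$-full at all resolutions from $P^{-w_j/2}$ to $1$.

Fix $j$, and write $\delta=\delta_j$ and
$$N=\sum_{a\to j}\xi_{aj}\,(U_a,\omega^{\theta_a-\theta_j}V_a).$$
The second antenna of $\mathsf D_j$ carries no desired signal, so
$$I(X_j;Y_j\mid\xi)\le h(Y_j^{(1)})-h(N/\delta+Z\mid\xi)+h(N^{(2)}/\delta+Z^{(2)}\mid\xi).$$
The power constraint gives $h(Y_j^{(1)})\le nw_j\log P+O(n)$. By (E3),
$$H_\delta\big(N^{(1)}\mid[N^{(2)}]_\delta,\xi\big)\lesssim\eta_j. \tag{4}$$

Conditioning in (4) on all interferers except $a$ gives $H_\delta(U_a\mid[V_a]_\delta)\lesssim\eta_j$. By (2), both $U_a$ and $V_a$ are therefore $C(\eta_j+\eta_a)$-full at $\delta$.

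Inequality (4) also gives $H_\delta(N\mid\xi)\le nB(\delta)+C\eta_j$. Now condition on all interferers except two, $a$ and $a'$. Lemma 1 applies to their contributions to $N$, with $\eta\lesssim\eta_j+\eta_a+\eta_{a'}$. Using (2), we obtain one sequence $s$ such that
$$H_{\varepsilon_k}\big(V_k-\omega^{\theta_j-\theta_k}sU_k\big)\lesssim\eta_j+\eta_a+\eta_{a'},\qquad k\in\{a,a'\}. \tag{5}$$

*Step 3: local phases.* For each user $a$, choose $r^a\in(\mathbb C\setminus\{0\})^n$ that minimizes $H_{\varepsilon_a}(V_a-r^aU_a)$ to within one bit. Make this choice as a function of the view of $\mathsf T_a$. Define
$$\phi_a[t]=\arg(\omega^{\theta_a}r^a_t).$$
Call user $j$ *bad in slot $t$* if two of its interferers have phases more than $\pi/(2QK)$ apart.

By (5) and Lemma 2, both $\phi_a[t]$ and $\phi_{a'}[t]$ equal $\arg(\omega^{\theta_j}s_t)+o(1)$ as $P\to\infty$, outside a set of exceptional slots. By (2), the number of these slots is
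$$\lesssim\frac{\Delta^3(\eta_j+\eta_a+\eta_{a'})}{w_j\log P}.$$
Multiply by $w_j$, and sum over $j$ and over pairs of interferers. Each $\eta_k$ occurs at most $2\Delta^2$ times. For uniformly random $t$ and $\theta$, (3) gives
$$\mathbb E\,w(\text{bad users})\le C\Delta^5(1-\alpha)W+o(1). \tag{6}$$

*Step 4: agreement requires a common view.* Fix $t$. The phase $\phi_a[t]$ depends only on the $\theta_k$ with $k$ in the ball $\mathcal B_a$ of radius $2d$ around $a$. Adding one to every $\theta_k$ preserves all states and rotates this phase by $2\pi/Q$. The phase therefore lies in any given half-open arc of length $2\pi/Q$ with probability exactly $1/Q$.

We use Finner's inequality [13]. If the $f_a\ge0$ are functions of independent variables, and each variable enters at most $p$ of them, then $\mathbb E\prod_af_a\le\prod_a(\mathbb Ef_a^p)^{1/p}$.

Suppose that a set $A$ of users has $\bigcap_{a\in A}\mathcal B_a=\emptyset$. Then we may take $p=|A|-1$. All phases in $A$ lie in a given half-open arc of length $2\pi/Q$ with probability at most $Q^{-1-1/K}$. Every arc of length $\pi/Q$ lies in one of $2Q$ such arcs. By a union bound, the following holds except with probability $2^{K+1}Q^{-1/K}$:

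> Whenever the phases of a set $A$ lie in an arc of length $\pi/Q$, the balls $\mathcal B_a$, $a\in A$, have a common point.

*Step 5: the schedule.* Assume this event, and let $S$ be the set of users that are not bad. Take a component of $\Gamma[S]$ and a user $v$ in it. Let $A$ consist of the users reached from $v$ by walks of even length inside the component. Each is reached in at most $K$ double steps.

By reciprocity, the ends of a double step are interferers of the middle user, which is not bad. All phases in $A$ are thus within $\pi/(2Q)$ of $\phi_v[t]$. Hence $A$ lies in a ball of radius $2d$. Every other user of the component is adjacent to $A$. Any two users of the component are therefore within distance $4d+2$ in $\Gamma$, so $S$ is $(2d+2)$-schedulable.

Combine this with (6), and let $P\to\infty$ and then $Q\to\infty$. Some $(2d+2)$-schedulable set $S$ satisfies
$$u(S^c)\le w(S^c)\le2C\Delta^5(1-\alpha)\sum_ku_k .$$
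Since $u$ was arbitrary, (1) completes the proof. ∎

**Definition 3** (see [9]). *A family of graphs is weighted hyperfinite if for every $\epsilon>0$ there is a $k$ with the following property. For every graph in the family and all nonnegative vertex weights, one can delete at most a fraction $\epsilon$ of the weight and leave components of at most $k$ vertices.*

**Corollary 1.** *For a bounded-degree family of reciprocal topologies, $\alpha_F(d)\to1$ uniformly over the family as $d\to\infty$ if and only if the family of conflict graphs is weighted hyperfinite.*

*Proof:* Components of a $d$-schedulable set have at most $(\Delta+1)^{2d-1}$ users. Conversely, a set whose components have at most $2d$ users is $d$-schedulable. By (1), weighted hyperfiniteness is equivalent to $\sigma(d)\to1$ uniformly. Apply Theorem 2. ∎

Bounded-degree planar graphs and lattices of fixed dimension satisfy the condition [9]. Expanders do not. Suppose that every set $C$ of at most $K/2$ users has at least $\beta|C|$ outgoing edges, and that $(\Delta+1)^{2d-1}\le K/2$. Then every $d$-schedulable set has $\beta|S|\le\Delta(K-|S|)$, so
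$$\sigma(d)\le\frac\Delta{\Delta+\beta}. \tag{7}$$

### C. Linear deterministic channels

The next notion comes from topological interference management [14].

**Definition 4.** *Delete the direct links, and call the connected components of the remaining bipartite graph classes. The topology has no internal conflict if $\mathsf T_j$ and $\mathsf D_j$ lie in different classes for every $j$.*

This holds whenever $\Gamma$ is bipartite, since a path of cross links from $\mathsf T_j$ to $\mathsf D_j$ gives an odd closed walk in $\Gamma$.

**Theorem 3.** *For every topology without internal conflicts and every $d\ge2$,*
$$\alpha_L(d)\ge1-\frac{3\sqrt{\Delta+1}}{d-1}.$$
*If $\Gamma$ contains a shortest path of length $4d+1$, then $\alpha_L(d)\le1-\frac1{4d+2}$.*

On bipartite expanders of bounded degree, $O(1/\epsilon)$ rounds thus give a fraction $1-\epsilon$ of sum-capacity. For small $\epsilon$, (7) shows that the schedules of Definition 2 need $\Omega(\log K)$ rounds to guarantee this fraction.

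The proof uses a formula for $C_{sum}$. Number the levels of each transmitter from the top. A *profile* $x$ assigns a number $x_{k\ell}\in[0,1]$ to each level $1\le\ell\le n_{kk}$, with $x_{k\ell}=0$ for all other $\ell$. Taking an empty maximum to be zero, put
$$z_{j\ell}=\max_{k\to j}x_{k,\ell+n_{kj}-n_{jj}},\qquad f_j(x)=\min_{0\le b\le n_{jj}}\Big[\sum_{\ell=1}^bx_{j\ell}+\sum_{\ell=b+1}^{n_{jj}}(1-z_{j\ell})\Big].$$

**Lemma 3.** *Without internal conflicts, $C_{sum}=\max_x\sum_jf_j(x)$. For any profile, the rates $f_j(x)$ are achievable if each user $j$ knows the topology, the gains at its two nodes, and the profiles of itself and its interferers.*

The lemma is proved in Appendix B. It extends the level-by-level analysis of many-to-one and one-to-many channels in [15].

*Proof of Theorem 3:* For the upper bound, let $m=2d$ and let $v_0,\dots,v_{2m+1}$ be a shortest path. Give gain $q$ to its direct links and to one cross link between each consecutive pair. Set all other gains to zero. Consecutive rates sum to at most $q$, by the Z-channel bound.

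Form two states by also setting to zero the direct gain of $v_{2m+1}$, or that of $v_0$. Both have $C_{sum}\ge(m+1)q$. In the first state, pairing up the active users other than $v_m$ gives
$$R_{v_m}\ge\big(\alpha(m+1)-m\big)q-\tau .$$
In the second state, the same bound holds for $v_{m+1}$. Neither of these two users can distinguish the states. Adding the bounds and letting $q\to\infty$ gives $2(\alpha(m+1)-m)\le1$, as claimed.

For achievability, we solve the program of Lemma 3 locally, in the spirit of [18]. Receiver $j$ holds variables
$$0\le p_{j1}\le\dots\le p_{jn_{jj}}\le1,\qquad y_{kj\ell}\ge0,\qquad\sum_{k\to j}y_{kj\ell}\le p_{j\ell}.$$
Write $v=(p,y)$, and define
$$\mathcal L(x,v)=\sum_j\sum_{\ell=1}^{n_{jj}}\Big[(1-p_{j\ell})x_{j\ell}+p_{j\ell}-\sum_{k\to j}y_{kj\ell}\,x_{k,\ell+n_{kj}-n_{jj}}\Big].$$
The extreme choices of $p_j$ are step functions, so $\min_v\mathcal L(x,v)=\sum_jf_j(x)$.

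Each coordinate of $v$ multiplies at most one coordinate of $x$. Each coordinate of $x$ occurs in at most $\Delta+1$ products. The map $F=(-\nabla_x\mathcal L,\nabla_v\mathcal L)$ is therefore $1/\gamma$-Lipschitz, where $\gamma=(\Delta+1)^{-1/2}$.

Let $\Pi$ be Euclidean projection onto the feasible set of pairs $(x,v)$. Starting from $u_0=0$, run the extragradient iteration [17]:
$$\tilde u_i=\Pi\big(u_{i-1}-\gamma F(u_{i-1})\big),\qquad u_i=\Pi\big(u_{i-1}-\gamma F(\tilde u_i)\big).$$
Test the optimality condition of the first projection at $u_i$, and that of the second at any feasible $u=(x,v)$. Adding them and using the Lipschitz bound gives
$$2\gamma\langle F(\tilde u_i),\tilde u_i-u\rangle\le\|u_{i-1}-u\|^2-\|u_i-u\|^2 .$$
The inner product equals $\mathcal L(x,\tilde v_i)-\mathcal L(\tilde x_i,v)$. Also $\|u\|^2\le3\Lambda$, where $\Lambda=\sum_jn_{jj}$. Summing over $i\le T$ shows that the average $\bar x$ of the $\tilde x_i$ satisfies
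$$\sum_jf_j(\bar x)\ge C_{sum}-\frac{3\Lambda}{2\gamma T}\ge\Big(1-\frac{3\sqrt{\Delta+1}}T\Big)C_{sum}.$$
The last step uses $C_{sum}\ge\Lambda/2$, which follows by setting every free coordinate of the profile to $\frac12$.

It remains to check locality. The feasible set is a product over nodes. After $h$ projections, the variables at a node depend only on the states of receivers within distance $h$. Thus $\bar x_k$ depends on states within distance $2T-1$ of $\mathsf T_k$. With $T=d-1$, user $j$ can compute its own profile and those of its interferers. Lemma 3 finishes the proof. ∎

## IV. CONCLUSIONS

One graph parameter gives the normalized sum-capacity exactly for general channels with a harmless idle symbol. For multi-antenna fading networks with reciprocal connectivity of bounded degree, it gives the loss up to constant factors in the loss and in the number of rounds. For those networks, weighted hyperfiniteness is the exact condition for approaching sum-capacity in a bounded number of rounds. Static linear deterministic networks without internal conflicts escape this condition by coding across time slots and signal levels.

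We have not classified the linear deterministic topologies with *zero* loss for $d>1$, which is the literal form of the question in [1]. Our matching converses also do not cover static Gaussian channels, or linear deterministic networks with internal conflicts. Finding the corresponding graph conditions there remains open.

## APPENDIX A
## ALIGNED CODES HAVE COMMON BEAM DIRECTIONS

*Proof of Lemma 1:* Put $B=B(\delta)$, $\kappa=\delta^{1/8}$, $\rho=\kappa^4=\sqrt\delta$ and $\Xi=(\xi,\xi')$. Replace $X$ and $X'$ by their $\delta$-roundings. This changes the hypotheses by $O(n)$. It also changes the conclusion by only $O(n)$, because the sequence that we construct has entries $O(\kappa^{-2})$.

Let $N=[\xi X+\xi'X']_\delta$. Let $(\tilde X,\tilde X')$ be a conditionally independent copy of $(X,X')$ given $(N,\Xi)$. This device is familiar from entropic sumset theory [12]. Write $X-\tilde X=(\hat U,\hat V)$ and $X'-\tilde X'=(\hat U',\hat V')$. In every slot,
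$$\xi_t(\hat U_t,\hat V_t)+\xi'_t(\hat U'_t,\hat V'_t)=O(\delta). \tag{8}$$

**(a) The differences are rarely small.** Given $(N,X,\Xi)$, the vector $X'$ is known to within $O(\delta)$. Hence
$$I(X;\tilde X)\le H(N\mid\Xi)-H(N\mid X,\Xi)\le nB+\eta-H(X')+O(n)\lesssim\eta. \tag{9}$$
It follows that $H(\hat U)\ge H(U\mid\tilde X)\ge nB-C\eta$.

Let $k_t=\lceil\log^+(1/(|\hat U_t|+\delta))\rceil$. Describe $[\hat U]_1$ and write each $k_t$ in unary. Then $\hat U_t$ needs only $B-2k_t+O(1)$ further bits. Thus $H(\hat U)\le nB-\sum_t\mathbb Ek_t+O(n)$, and so
$$\sum_t\mathbb Ek_t\lesssim\eta. \tag{10}$$
The same holds for $\hat V$, $\hat U'$ and $\hat V'$.

Call a slot *regular* if all four differences have modulus in $[\kappa,1/\kappa]$. Let $J$ be the set of other slots. A modulus below $\kappa$ forces $k_t\ge B/16-1$. The expected number of moduli above $1/\kappa$ is $O(\kappa^2n)$, and $\kappa^2B=O(1)$. Therefore
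$$B\,\mathbb E|J|\lesssim\eta. \tag{11}$$

**(b) The two pairs are nearly independent.** Let $\Omega=(X,\tilde X,X',\tilde X')$. By construction,
$$H(\Omega\mid\Xi)=2H(X)+2H(X')-H(N\mid\Xi).$$
Define $k'_t$ from $\hat U'_t$ as above. By (8) and $|\xi'_t|\le2$, the pair $(\Omega,\xi)$ confines $\xi'_t$ to a disc of radius $O(\delta2^{k'_t})$. The density bound and (10) give
$$I(\Xi;\Omega)\ge h(\xi')-h(\xi'\mid\Omega,\xi)\ge nB-2\sum_t\mathbb Ek'_t-O(n)\ge nB-C\eta .$$
Adding the last two displays yields $H(\Omega)\ge2H(X)+2H(X')-C\eta$. Hence
$$I(X,\tilde X;X',\tilde X')\lesssim\eta. \tag{12}$$

**(c) The slopes have small entropy.** Put $s_t=[\hat V_t/\hat U_t]_{\kappa^5}$ if $|\hat U_t|$ and $|\hat V_t|$ lie in $[\kappa,1/\kappa]$, and put $s_t=1$ otherwise. Define $s'$ in the same way from $(X',\tilde X')$. Each entry is nonzero, has modulus $O(\kappa^{-2})$, and takes $O(\kappa^{-14})$ values.

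In regular slots, (8) gives $|s_t-s'_t|=O(\delta\kappa^{-3}+\kappa^5)=O(\kappa^5)$. To describe $s$ given $s'$, list $J$, then use $O(1)$ bits in each regular slot and $O(B+1)$ bits in each other slot. By (11), $H(s\mid s')\lesssim\eta$. By (12), $I(s;s')\lesssim\eta$. Thus $H(s)\lesssim\eta$.

Write $\pi_s(U,V)=V-sU$, and let $\Psi=[\pi_sX]_\rho$. In regular slots, $\pi_sX=\pi_s\tilde X+O(\rho)$. Describing $X_t$ outright for $t\in J$ gives $H(\Psi\mid s,\tilde X)\lesssim\eta$. Using (9),
$$H(\Psi,s)\le2H(s)+I(X;\tilde X)+H(\Psi\mid s,\tilde X)\lesssim\eta .$$
Consequently
$$H(X\mid\Psi,s)\ge nB-C\eta. \tag{13}$$

**(d) The slopes can be fixed.** Keep $(X,s)$, and let $(X^\circ,\Xi^\circ)$ be a fresh independent copy of $(X',\Xi)$. Form $N^\circ$ from $(X,X^\circ,\Xi^\circ)$ as $N$ was formed, and let $\Theta=[\pi_sN^\circ]_\rho$. Then
$$nB+\eta\ge H(N^\circ\mid s,\Xi^\circ)=H(\Theta\mid s,\Xi^\circ)+H(N^\circ\mid\Theta,s,\Xi^\circ).$$
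Up to $O(\rho)$ in each slot, $\Theta$ is the faded sum of $\pi_sX$ and $\pi_sX^\circ$.

Conditioning on $X$ bounds the first term below by $H_\rho(\pi_sX^\circ\mid s)-O(n)$. In the second term, condition also on $(\Psi,X^\circ)$. Given $(\Psi,X^\circ,s,\Xi^\circ)$, the variable $\Theta$ has entropy $O(n)$, and $N^\circ$ determines $X$ to within $O(\delta)$. The second term is therefore at least $H(X\mid\Psi,s)-O(n)$.

For deterministic $r$, put $e(r)=H_\rho(\pi_rX)$ and $e'(r)=H_\rho(\pi_rX')$. With (13), we have shown that $\mathbb E\,e'(s)\lesssim\eta$. By symmetry, $\mathbb E\,e(s')\lesssim\eta$.

Finally, fix a realization of $(s,s',J)$ and regard it as deterministic. Outside $J$,
$$\pi_sX=\pi_{s'}X+(s'-s)[U]_1+O(\rho).$$
On $J$, we can describe $X_t$ outright. Hence $e(s)\le e(s')+2B|J|+O(n)$. By (11), $\mathbb E[e(s)+e'(s)]\lesssim\eta$, and some value of $s$ satisfies the lemma. ∎

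*Proof of Lemma 2:* Put $B=B(\varepsilon)$, and let $J_1$ be the set of slots with $|s_t-r_t|>\varepsilon^{2/3}$. On $J_1$, the vectors $[V-sU]_\varepsilon$ and $[V-rU]_\varepsilon$ determine $U_t$ to within $O(\varepsilon^{1/3})$. By (E1) and (E2),
$$nB-\eta\le H_\varepsilon(U)\le2\eta+nB-|J_1|B/3+O(n).$$
Let $J_2$ be the set of slots with $|s_t|<\varepsilon^{1/3}$. On $J_2$, the vectors $[V-sU]_\varepsilon$ and $[U]_1$ determine $V_t$ to within $O(\varepsilon^{1/3})$. The same inequality holds with $V$ and $J_2$. Thus $(|J_1|+|J_2|)B\lesssim\eta$. ∎

## APPENDIX B
## SUM-CAPACITY WITHOUT INTERNAL CONFLICTS

*Proof of Lemma 3:* Number the positions at $\mathsf D_j$ so that level $\ell$ of $\mathsf T_j$ arrives at position $\ell$. Level $\ell+n_{kj}-n_{jj}$ of $\mathsf T_k$ arrives at the same position. Positions at most zero contain only interference.

**Converse.** For a code of length $n$, put
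$$x_{k\ell}=\tfrac1nH(X_{k\ell}\mid X_{k,<\ell}),\qquad1\le\ell\le n_{kk}.$$
Let $N$ be the interference at $\mathsf D_j$. Conditioning on all interferers but one shows that $H(N_\ell\mid N_{<\ell})\ge nz_{j\ell}$. Since $N$ is independent of $X_j$, every $b$ satisfies
$$I(X_j;Y_j)\le H(X_{j,\le b})+H(Y_{j,>b})-H(N_{>b}\mid N_{\le b}).$$
The middle term is at most $n(n_{jj}-b)$. Hence $I(X_j;Y_j)\le nf_j(x)$, and Fano's inequality gives the converse.

**Achievability.** We use superregular Toeplitz matrices, as in the theory of convolutional codes [16]. Let $g=1+g_1\zeta+g_2\zeta^2+\cdots$ have indeterminate coefficients over $\mathbb F_2$, with $g_0=1$ and $g_i=0$ for $i<0$. Suppose that
$$r_1<\dots<r_p,\qquad c_1<\dots<c_p,\qquad c_a\le r_a\ \text{ for all }a .$$
Then $\det(g_{r_a-c_{a'}})$ is a nonzero polynomial. To see this, give $g_i$ weight $i^2$. By the strict rearrangement inequality, the diagonal term is the unique term of least weight. Call these minors *admissible*.

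Assign such a series $g^{(A)}$ to each class $A$. For $A\ne A'$, the admissible minors of $g^{(A)}/g^{(A')}$ are nonzero polynomials, as we see by setting $g^{(A')}=1$. Given $n$, choose the coefficients in a large field $\mathbb F_{2^\mu}$ so that all these minors with indices below $n^2$ are nonzero. This choice depends only on $n$ and the topology. In any fixed state, $n\ge\max_jn_{jj}$ for all large $n$.

Code over $n$ field symbols, that is, $n\mu$ channel uses. Identify symbol $t\in\{0,\dots,n-1\}$ of level $\ell$ with the coefficient of $\zeta^{(\ell-1)n+t}$. Transmitter $k$ forms a polynomial $u_k$ supported on the first $\lfloor nx_{k\ell}\rfloor$ symbols of each level $\ell$. It multiplies $u_k$ by the series of its class and sends the levels that some receiver hears.

All interferers of $j$ lie in the class of $\mathsf D_j$, and $\mathsf T_j$ lies in another class. Dividing by the series of its own class, $\mathsf D_j$ obtains all coefficients of degree below $n\,n_{jj}$ in
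$$g\,u_j+\sum_{k\to j}\zeta^{\,n(n_{jj}-n_{kj})}u_k ,$$
where $g$ is the ratio of two different class series. The last $n-\lfloor nz_{j\ell}\rfloor$ symbols at position $\ell$ are free of interference.

Call these free indices *rows*, and call the allowed indices of $u_j$ *columns*. Any matching of columns $c$ to rows $r\ge c$ can be sorted to give an admissible minor. By König's theorem, the matrix $(g_{r-c})$ therefore has rank at least
$$\min_e\big(\#\{\text{columns}<e\}+\#\{\text{rows}\ge e\}\big).$$
Within each level the columns come first and the rows come last, so this expression is concave in $e$ there. Its minimum is attained at a boundary between levels, and is at least $nf_j(x)-n_{jj}$.

User $j$ knows this matrix. It places data on the lexicographically first maximal independent set of columns, and zeros on the others. This creates no new interference. Decoding is error-free, and the rate is at least $f_j(x)-n_{jj}/n$. Let $n\to\infty$. ∎
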